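\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Du}{\overline{D}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\DD}{\overline{\Delta D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}

\title{\LARGE \bf Delay-adaptive Control of Lipschitz Nonlinear Systems\\ with Approximate Predictors and Unknown Drifting Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We stabilize nonlinear systems through an input delay that is unknown, time-varying, and free to range over an arbitrarily wide known interval. The controller uses only an approximate predictor, such as a trained neural operator, and does not measure the actuator state. The plant and the nominal feedback are assumed globally Lipschitz, and the delay-free loop exponentially stable with a Lyapunov function of quadratic growth. Apart from sufficiently rare jumps, the delay may change by $c/G$ over any window as long as the maximal delay, where $G$ measures the open-loop amplification of errors over such a window. We prove exponential input-to-state stability with a linear gain from the predictor error, disturbances and noise. The result is global if the predictor error is globally bounded, and semi-global if it is small on compact sets. In contrast to the constant-delay theorem of Bhan, Krstic and Shi, the residual has no additive term from the delay bounds. For every stabilizable, exponentially unstable, single-input linear plant and all large delays, the allowance $c/G$ is optimal up to a constant factor among all causal controllers.
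\end{abstract}

\section{Introduction}
In this work, we carry delay-adaptive control with approximate predictors from constant delays to delays that drift, jitter and jump. Our starting point is the main theorem of Bhan, Krstic and Shi \cite[Theorem 3]{bks}. It treats a constant unknown delay in $[\Dl,\Du]$, a measured actuator state and a predictor with error $\epsilon$. It bounds the state by a decaying term, a term in $\epsilon$, and a term in $\DD=\Du-\Dl$ that remains when $\epsilon=0$. Its authors name unknown noisy delays as a problem for future work.

We keep their certainty-equivalence feedback, apply it through a zero-order hold, and replace the update law. For Lipschitz plants with an exponentially stabilizing nominal feedback, Theorem~\ref{thm:main} improves on \cite{bks} in four ways.
\begin{enumerate}
\item The delay may travel over all of $[\Dl,\Du]$, provided that it changes by a small explicit amount per delay window and jumps rarely.
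\item The residual is linear in $\epsilon$, with no additive term in $\DD$. The transient decays exponentially.
\item The actuator state is not measured. The plant may be disturbed, and its state is sampled with noise.
\item The update law, like the feedback, calls only the approximate predictor.
\end{enumerate}
Theorem~\ref{thm:limit} shows that the order of the permitted variation cannot be improved. The overshoot and the gain in our estimate do depend on the delay bounds, and they are large for long delays.

\subsection{Predictor feedback with unknown delays}
Bresch-Pietri and Krstic \cite{bk} introduced delay-adaptive predictor feedback for nonlinear plants with a constant delay. Their result is global when the actuator state is measured and local otherwise. The same division appears in \cite{bks2}, the extended version of \cite{bks}, where the result without actuator measurement requires a good initial delay estimate. Batch least-squares identification handles a constant delay in strict-feedback systems \cite{zw}.

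Time-varying delays have been treated as perturbations of a known nominal delay \cite{blk,kk13}, or with the current delay available to the controller \cite{bmp}. For linear plants, large unknown delays can be handled when all eigenvalues are zero \cite{zz,zfw}. The closest result in spirit is that of Gaudette and Miller \cite{gm}. Their periodic controller gives a class of single-input single-output linear plants an arbitrarily large delay margin, and tolerates slow variations and occasional jumps. We know of no such result for general Lipschitz nonlinear plants, even with an exact predictor. Limits on the delay margin of linear time-invariant controllers are given in \cite{mm}. Our limit concerns all causal controllers, in the manner of \cite{xg}.

\subsection{Operator learning and model selection}
Approximate predictors with a zero-order hold are developed in \cite{kkbook}. Neural operator predictors were introduced for known delays in \cite{bqks} and extended to sampled measurements in \cite{bqks2}.

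Our update law draws on several older ideas. Scanning a finite list of models and discarding those contradicted by data goes back to switching, supervisory and unfalsified control \cite{fb,morse,st}. Bounding the closed loop by the total movement of a data-consistent model is the idea of \cite{ho}, and \cite{ygw} uses it for time-varying linear systems with convex sets of consistent models. Jumps are counted by an average dwell time \cite{hm}. Here the sets of consistent delays are neither convex nor nested. We define them by comparing two forecasts of the same future state, and we control the movement of the estimate through the ordering of the real line.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the induced norm of a matrix and the maximum norm of a vector of input samples. Signals are Borel measurable and locally bounded, and differential equations hold almost everywhere.

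\section{Technical background}
\subsection{Delay-adaptive control}
The plant and its measurements are
\begin{align}
\dot X(t)&=f\big(X(t),U(t-D(t))\big)+w(t), \label{eq:plant}\\
Y_j&=X(t_j)+v_j,\qquad t_j=j\tau . \label{eq:meas}
\end{align}
Here $X\in\mathbb{R}^n$, $U\in\mathbb{R}$, and $D(t)\in[\Dl,\Du]$ with known bounds $0<\Dl\le\Du$. The disturbance and the noise satisfy $|w(t)|\le\nu$ and $|v_j|\le\nu$. The controller knows neither $\nu$ nor the input on $[-\Du,0)$.

\begin{assumption}\label{as:lip}
There are a feedback $\kappa$ and a constant $L\ge1$ such that $f(0,0)=0$, $\kappa(0)=0$ and, everywhere,
\begin{align*}
|f(X,U)-f(X',U')|&\le L(|X-X'|+|U-U'|),\\
|\kappa(X)-\kappa(X')|&\le L|X-X'| .
\end{align*}
\end{assumption}

\begin{assumption}\label{as:lyap}
There are $V\in C^1(\mathbb{R}^n)$ with $V(0)=0$, constants $\lambda,C_2>0$ and a radius $R\in(0,\infty]$ such that $|X|^2\le V(X)$ and $|\nabla V(X)|\le C_2|X|$ for all $X$, and
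\begin{equation*}
\nabla V(X)\cdot f(X,\kappa(X))\le-\lambda V(X)\quad\text{for }|X|\le 2R .
\end{equation*}
\end{assumption}

This is the Lyapunov function used in \cite[(2)--(4)]{bks}, where the decrease holds everywhere. Note that $C_2\ge2$ necessarily. Remark~\ref{rem:cover} treats the case, allowed in \cite{bks}, in which $f$ is only locally Lipschitz in $U$.

For a constant delay, the controller of \cite{bks} applies $\kappa$ to an approximate prediction of the state. Its delay estimate $\breve D$ follows a projected Lyapunov-based law, built from the exact predictor, the associated transition matrix and the measured actuator state. Put $\Gamma=|X|^2+\int_{t-D}^tU^2+(D-\breve D)^2$. If $\epsilon$, $\DD$ and $\Gamma(0)$ are small enough relative to the training domain, the conclusion, in the form given in \cite[Theorem 3]{bks2}, is
\begin{equation}\label{eq:old}
|X(t)|^2\le\beta_1^*(\Gamma(0),t)+\alpha_4^*(\DD)+\alpha_5^*(\epsilon),
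\end{equation}
with $\beta_1^*\in\mathcal{KL}$ and $\alpha_4^*,\alpha_5^*\in\mathcal K_\infty$. The same bound holds for the actuator state. We consider the following larger class of delays.

\begin{definition}\label{def:delay}
A delay $D:[0,\infty)\to[\Dl,\Du]$ belongs to $\mathcal D(h,T,J)$ if there is a set of \emph{jump times} such that
\begin{enumerate}
\item every interval $(s,t]$ contains at most $J+(t-s)/T$ jump times;
\item $|D(t)-D(s)|\le h$ whenever $0\le t-s\le\Du+1$ and $(s,t]$ contains no jump time.
\end{enumerate}
We write $\mathcal D(h)$ for the subclass without jump times.
\end{definition}

The class $\mathcal D(h)$ contains all constant delays and all delays with $|\dot D|\le h/(\Du+1)$. It also contains the sum of a drift at half that rate and an arbitrary jitter of amplitude $h/4$. In particular, $t-D(t)$ need not be monotone.

The permitted size of $h$ depends on the open-loop growth of errors. Let $g\ge1$ be a nondecreasing function such that any two solutions of $\dot x=f(x,u)$ with the same input satisfy
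\begin{equation*}
|x_1(r)-x_2(r)|\le g(r)\,|x_1(0)-x_2(0)|,\qquad r\ge0,
\end{equation*}
and put
\begin{equation}\label{eq:G}
G=\int_0^{\Du+1}g(r)\,dr .
\end{equation}
One may always take $g(r)=e^{Lr}$. One may take $g(r)=e^{M_2r}$ if $\|\partial f/\partial X\|\le M_2$, and $g(r)=\max_{s\le r}\|e^{As}\|$ if $f=AX+BU$.

Finally, fix a sampling period $\tau\in(0,1/3]$ such that
\begin{equation}\label{eq:tau}
\eta_0:=(1+L)(e^{L\tau}-1)\le\min\Big\{\frac12,\frac{\lambda}{4C_2L^2}\Big\},
\end{equation}
and define
\begin{equation}\label{eq:NK}
\beta=1-e^{-\lambda\tau/4},\quad N=\lceil\Du/\tau\rceil+1,\quad K=9LG/\tau .
\end{equation}
The numbers $\tau$ and $\beta$ do not depend on the delay bounds. We will use $e^{L\tau}\le2$ and $\Du+\tau\le N\tau\le\Du+1-\tau$.

\subsection{Neural operators}
A neural operator such as DeepONet \cite{deeponet} reads its input function at finitely many points. Under a zero-order hold, the input history is determined exactly by finitely many samples. The classical approximation theorem is therefore all that we need.

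\begin{theorem}\label{thm:uat}
\cite{llps} Fix a continuous activation function that is not a polynomial. For every compact $\mathcal K\subset\mathbb{R}^k$, every continuous $\Psi:\mathcal K\to\mathbb{R}^n$ and every $\epsilon>0$, there is a network $\hat\Psi$ with one hidden layer such that $|\hat\Psi-\Psi|\le\epsilon$ on $\mathcal K$.
\end{theorem}

\section{Neural operator approximate predictors}
\begin{definition}\label{def:pred}
For $\bU\in\mathbb{R}^N$, let $u$ be the staircase function on $[-N\tau,0)$ that takes the entries of $\bU$, in order, on consecutive intervals of length $\tau$. For $Y\in\mathbb{R}^n$ and $\varphi\in[0,N\tau]$, the \textbf{predictor operator} is $\cP(Y,\bU,\varphi)=P(0)$, where
\begin{equation*}
\dot P=f(P,u)\ \text{ on }[-\varphi,0],\qquad P(-\varphi)=Y .
\end{equation*}
\end{definition}

This is the endpoint of the predictor of \cite{bks}, evaluated on held inputs. Its sensitivity to the horizon $\varphi$ is what limits the variation of the delay, so we estimate it in terms of $G$. The first lemma is the telescoping argument familiar from numerical integration \cite{hnw}.

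\begin{lemma}\label{lem:pert}
Let Assumption~\ref{as:lip} hold.

(a) Let $\dot x=f(x,u)$ and $\dot y=f(y,u)+z$ on $[0,r]$, with $r\le N\tau$ and $x(0)=y(0)$. If $\int_I|z|\le E$ for every subinterval $I$ of length at most $\tau$, then $|x(r)-y(r)|\le2GE/\tau$.

(b) Let $u$ be constant on each interval $[i\tau,(i+1)\tau)$. Let $I$ have length at most $\tau$, and let $|a(t)-d|\le\eta$ on $I$. If $|u(t-a(t))|$ and $|u(t-d)|$ are at most $\bar u$ on $I$, then
\begin{equation*}
\int_I|u(t-a(t))-u(t-d)|\,dt\le4\eta\bar u .
\end{equation*}
\end{lemma}
\begin{proof}
(a) Choose $0=s_0<\dots<s_k=r$ with $k\le N$, $s_1\le\tau$ and $r-s_i=(k-i)\tau$ for $i\ge1$. Let $x_i$ solve the unperturbed equation with $x_i(s_i)=y(s_i)$. Gronwall's inequality gives $|x_{i-1}(s_i)-x_i(s_i)|\le2E$. Hence $|x_{i-1}(r)-x_i(r)|\le2E\,g((k-i)\tau)$. Sum over $i$ and use $\sum_{i=0}^{N-1}g(i\tau)\le G/\tau$.

(b) The integrand vanishes unless $t-d$ is within $\eta$ of $\tau\mathbb Z$. Such $t\in I$ form a set of measure at most $2\eta$.
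\end{proof}

\begin{lemma}\label{lem:cont}
Let Assumption~\ref{as:lip} hold. Then $\cP$ is continuous. Moreover, for $\varphi,\varphi'\in[0,N\tau]$ and $p=\cP(Y,\bU,\varphi)$,
\begin{align}
|\cP(Y',\bU,\varphi)-p|&\le(G/\tau)\,|Y'-Y|, \label{eq:sensY}\\
|\cP(Y,\bU,\varphi')-p|&\le\big(e^{K|\varphi'-\varphi|}-1\big)(|p|+\|\bU\|), \label{eq:sensD}\\
|Y|&\le e^{L\varphi}(|p|+\|\bU\|). \label{eq:back}
\end{align}
\end{lemma}
\begin{proof}
Monotonicity of $g$ gives $g(\varphi)\le\tau^{-1}\int_\varphi^{\varphi+\tau}g\le G/\tau$, which proves \eqref{eq:sensY}.

Extend $u$ by zero. Let $x$ and $y$ start from $Y$ at $r=0$, with inputs $u(r-\varphi)$ and $u(r-\varphi')$ respectively. Then $x(\varphi)=p$ and $y(\varphi')=\cP(Y,\bU,\varphi')$. Since $|\dot x|\le L(|x|+\|\bU\|)$, Gronwall's inequality in either time direction gives
\begin{equation*}
|x(r)-p|\le\big(e^{L|r-\varphi|}-1\big)(|p|+\|\bU\|).
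\end{equation*}
Taking $r=0$ proves \eqref{eq:back}. Put $\eta=|\varphi'-\varphi|$. Lemma~\ref{lem:pert} with $E=4L\eta\|\bU\|$ gives $|y(\varphi')-x(\varphi')|\le8LG\eta\|\bU\|/\tau$. Add the previous bound at $r=\varphi'$, and use $e^{a}-1+b\le e^{a+b}-1$ for $a,b\ge0$ together with $L+8LG/\tau\le K$. This proves \eqref{eq:sensD}. Finally, $\cP$ is uniformly Lipschitz in $\bU$ by Gronwall's inequality, so it is jointly continuous.
\end{proof}

Theorem~\ref{thm:uat} and Lemma~\ref{lem:cont} give the required approximation.

\begin{theorem}\label{thm:approx}
Let Assumption~\ref{as:lip} hold. For every $R<\infty$ and $\epsilon>0$ there is a network $\hP$ such that
\begin{equation}\label{eq:acc}
|\hP(Y,\bU,\varphi)-\cP(Y,\bU,\varphi)|\le\epsilon
\end{equation}
whenever $|Y|\le R$, $\|\bU\|\le R$ and $\varphi\in[\Dl,\Du+\tau]$.
\end{theorem}

From now on $\hP$ is any map that satisfies \eqref{eq:acc} on this set, with the radius $R$ of Assumption~\ref{as:lyap}. We allow $R=\infty$ and $\epsilon=0$. The map need not be continuous, and it need not vanish at the origin.

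\section{Stability analysis under approximate predictors}
We now describe the controller. Put
\begin{equation}\label{eq:h}
\delta=\frac{\beta}{4C_2},\qquad h=\frac{\beta}{64C_2LK}=\frac{c^*}{G},
\end{equation}
where $c^*=\beta\tau/(576C_2L^2)$ depends only on the delay-free loop. The candidate delays form the grid
\begin{equation*}
\mathcal G=\{\Dl,\ \Dl+h,\ \Dl+2h,\dots\}\cap[\Dl,\Du].
\end{equation*}
The input is $U(t)=U_j=\kappa(p_j)$ for $t\in[t_j,t_{j+1})$, where $p_j=0$ for $0\le j<N$ and
\begin{equation}\label{eq:control}
p_j=\hP(Y_j,\bU_j,d_j),\qquad \bU_j=(U_{j-N},\dots,U_{j-1})
\end{equation}
for $j\ge N$. The vector $\bU_j$ is the controller's record of its own commands. The first estimate $d_N\in\mathcal G$ is arbitrary.

For $j>N$, define
\begin{align}
r_j(d)&=\big|\hP(Y_j,\bU_j,d)-\hP(Y_{j-1},\bU_j,d+\tau)\big|, \label{eq:res}\\
m_j&=\max\{|p_{j-N}|,\dots,|p_{j-1}|\},\nonumber\\
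\cA_j&=\{d\in\mathcal G:\ r_j(d)\le\delta m_j+\theta\}. \label{eq:accept}
\end{align}
If $d$ were the true delay, both terms in \eqref{eq:res} would be forecasts of $X(t_j+d)$. The set $\cA_j$ collects the candidates for which they nearly agree. The dead zone $\theta\ge0$ is optional, and $\theta=0$ is allowed.

Let $\chi_j=1$ if $N$ divides $j$, and $\chi_j=0$ otherwise. Let $\cA_j^+=\{d\in\cA_j: d\ge d_{j-1}-h\chi_j\}$. The update law is
\begin{equation}\label{eq:update}
d_j=\begin{cases}
\min\cA_j^+,&\cA_j^+\ne\emptyset,\\
\min\cA_j,&\cA_j^+=\emptyset,\ \cA_j\ne\emptyset,\\
d_{j-1},&\cA_j=\emptyset .
\end{cases}
\end{equation}
Thus the estimate moves upward until it meets an accepted candidate, and once per window it tries one grid point lower. We call the second case a \emph{wrap}. Since the input is piecewise constant and $f$ is Lipschitz, the closed loop has a unique solution for all $t\ge0$.

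\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:lyap} hold, and let $\hP$ satisfy \eqref{eq:acc}. Define
\begin{gather*}
\sigma=\frac{\beta}{8(\Du+1)},\quad Q=\exp\Big(1+\frac{3\beta\,\DD}{8h}\Big),\quad T^*=\frac{3\ln Q}{\sigma},\\
\Gamma_0=|X(0)|+\int_0^{\Du}|U(t-D(t))|\,dt .
\end{gather*}
For every $J\ge0$ there is a constant $M$, depending only on $L,\lambda,C_2,\tau,G,\Dl,\Du$ and $J$, with the following property. If $D\in\mathcal D(h,T^*,J)$ and
\begin{equation}\label{eq:region}
M(\Gamma_0+\epsilon+\nu+\theta)\le R,
\end{equation}
then the plant \eqref{eq:plant}, \eqref{eq:meas} under the controller \eqref{eq:control}--\eqref{eq:update} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
|X(t)|+|U(t)|\le M\big(e^{-\sigma t}\,\Gamma_0+\epsilon+\nu+\theta\big).
\end{equation}
\end{theorem}

Condition \eqref{eq:region} is void when $R=\infty$. If Assumption~\ref{as:lyap} holds globally and the predictor is trained on a ball, the result is semi-global, because $M$ does not depend on $R$.

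To compare with \eqref{eq:old}, take a constant delay and $\nu=\theta=0$. The integral in $\Gamma_0$ is then $\int_{-D}^0|U|$, so $\Gamma_0^2\le(1+D)\Gamma(0)$ and
\begin{equation*}
\big(|X(t)|+|U(t)|\big)^2\le2M^2\big((1+D)e^{-2\sigma t}\Gamma(0)+\epsilon^2\big).
\end{equation*}
The term $\alpha_4^*(\DD)$ is absent, and the residual tends to zero with $\epsilon$ for every fixed delay interval.

The gain is large: the proof gives $\ln M=O((1+J)(1+\DD)G)$. We do not claim that $d_j$ approaches $D(t_j)$, and we make no claim about the update law of \cite{bks} itself.

\begin{remark}\label{rem:cover}
The hypotheses of \cite{bks} provide $V$, a Lipschitz $\kappa$, and the bounds $|f|\le M_1(|X|+|U|)$ and $|\kappa|\le M_3|X|$. They make $f$ Lipschitz in $U$ only on compact sets. To cover them, fix $R<\infty$ and compose $f$ with the projections of $X$ and $U$ onto balls of radius $2R\max\{M_3,e^{M_1(\Du+1)}\}$. The new vector field satisfies Assumptions~\ref{as:lip} and~\ref{as:lyap}. It has the same predictions on the set in \eqref{eq:acc}, and the same trajectories while $|X|,|U|\le R$. By \eqref{eq:region} and \eqref{eq:main}, Theorem~\ref{thm:main} therefore holds for the original plant, for initial inputs bounded by $R$. As in \cite{bks}, the constants then involve the local Lipschitz constant. In this case we do not claim that $R/M$ grows with $R$.
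\end{remark}

\begin{proof}
We show that the predictions $p_j$ follow the sampled delay-free loop, up to the residual and the movement of the estimate. We then bound that movement.

For now, redefine $\hP=\cP$ outside the set in \eqref{eq:acc}, so that the error bound holds everywhere. Suppose also that $|p_i|\le R$ at all steps before the one considered. Both provisos are removed at the end.

Let $F(x,u)$ be the solution at time $\tau$ of the delay-free plant with initial state $x$ and constant input $u$. Put $H(p)=F(p,\kappa(p))$ and $\cV=\sqrt V$. Then $\cV(0)=0$ and $\cV(p)\ge|p|$. Also $|\nabla\cV|\le C_2/2$ away from the origin, so $\cV$ is Lipschitz with constant $C_2/2$.

\begin{lemma}\label{lem:zoh}
If $|p|\le R$, then $|H(p)|\le2|p|$ and $\cV(H(p))\le(1-\beta)\cV(p)$.
\end{lemma}
\begin{proof}
Let $p\ne0$, $\dot x=f(x,\kappa(p))$ and $x(0)=p$. On $[0,\tau]$, Gronwall's inequality gives $|x-p|\le\eta_0|p|$, and so $|p|/2\le|x|\le2|p|$. By Assumption~\ref{as:lyap} and \eqref{eq:tau},
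\begin{equation*}
\frac{d}{dt}\cV(x)\le-\frac\lambda2\cV(x)+\frac{C_2}{2}L^2\eta_0|p|\le-\frac\lambda4\cV(x).
\end{equation*}
Integrate over $[0,\tau]$.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let $j>N$.

(a) If $d\in\mathcal G$ and $|D(t)-d|\le\eta$ on $[t_{j-1},t_j]$, then
\begin{equation}\label{eq:resbound}
r_j(d)\le KL\eta\,m_j+2\epsilon+K\nu .
\end{equation}

(b) With $a_j=e^{K|d_j-d_{j-1}|}-1$,
\begin{equation}\label{eq:orbit}
|p_j-H(p_{j-1})|\le r_j(d_j)+3\epsilon+a_j(3Lm_j+2\epsilon).
\end{equation}
\end{lemma}
\begin{proof}
Note that $\|\bU_j\|\le Lm_j$. For $t\in[t_{j-1},t_j]$, both $U(t-D(t))$ and $U(t-d)$ are entries of $\bU_j$, because $N\tau\ge\Du+\tau$.

(a) Let $\tilde Y$ be the value at $t_j$ of the solution of $\dot x=f(x,U(t-d))$ with $x(t_{j-1})=Y_{j-1}$. Splitting off the first $\tau$ time units of the prediction gives
\begin{equation*}
\cP(Y_{j-1},\bU_j,d+\tau)=\cP(\tilde Y,\bU_j,d).
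\end{equation*}
By Gronwall's inequality and Lemma~\ref{lem:pert}(b),
\begin{align*}
|\tilde Y-Y_j|&\le2\big(\nu+4L\eta\|\bU_j\|+\tau\nu\big)+\nu\\
&\le8L\eta\|\bU_j\|+4\nu .
\end{align*}
Now \eqref{eq:sensY} and \eqref{eq:acc} give \eqref{eq:resbound}.

(b) Let $q=\cP(Y_{j-1},\bU_j,d_{j-1}+\tau)$. Splitting off the last $\tau$ time units gives
\begin{equation*}
q=F\big(\cP(Y_{j-1},\bU_{j-1},d_{j-1}),\kappa(p_{j-1})\big).
\end{equation*}
The first argument of $F$ is within $\epsilon$ of $p_{j-1}$. Hence $|q-H(p_{j-1})|\le2\epsilon$, and $|q|\le2m_j+2\epsilon$ by Lemma~\ref{lem:zoh}. By \eqref{eq:res} and \eqref{eq:acc}, $p_j$ is within $r_j(d_j)+\epsilon$ of $\cP(Y_{j-1},\bU_j,d_j+\tau)$. By \eqref{eq:sensD}, that point is within $a_j(|q|+Lm_j)$ of $q$. Adding the three bounds gives \eqref{eq:orbit}.
\end{proof}

The next lemma holds however many wrong candidates are accepted.

\begin{lemma}\label{lem:move}
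Let $N<j_1\le j_2$ and $k=j_2-j_1+1$. Suppose that $(t_{j_1-1},t_{j_2}]$ contains no jump time. Suppose also that, for $j_1\le j\le j_2$, the set $\cA_j$ contains every $d\in\mathcal G$ with $|D(t)-d|\le2h$ on $[t_{j-1},t_j]$. Then $d_j\in\cA_j$ for these $j$, and
\begin{equation}\label{eq:move}
\sum_{j=j_1}^{j_2}|d_j-d_{j-1}|\le3\DD+2h\Big(1+\frac kN\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put $j^*=\max\{j_1,N\lfloor j/N\rfloor\}$, and let $c_j$ be the largest grid point not exceeding $D(t_{j^*})$. Since $N\tau\le\Du+1$, Definition~\ref{def:delay} gives $|D(t)-c_j|\le2h$ on $[t_{j-1},t_j]$. Thus $c_j\in\cA_j$. In particular $\cA_j\neq\emptyset$, and so $d_j\in\cA_j$.

For $j>j_1$, the index $j^*$ changes only when $\chi_j=1$, and then $D(t_{j^*})$ changes by at most $h$. Therefore $c_j\ge c_{j-1}-h\chi_j$.

If $j>j_1$ and $d_{j-1}\le c_{j-1}$, it follows that $c_j\in\cA_j^+$. Then step $j$ is not a wrap, and $d_j\le c_j$. On the other hand, a wrap at step $j$ gives $d_j=\min\cA_j\le c_j$. By induction, at most one of the $k$ steps is a wrap.

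A wrap lowers the estimate by at most $\DD$, and any other step lowers it by at most $h\chi_j$. The total decrease is thus at most $\DD+h(1+k/N)$. The total increase exceeds the total decrease by at most $\DD$.
\end{proof}

We combine the lemmas through the functional
\begin{equation*}
W_j=\max_{0\le i<N}\rho^i\,\cV(p_{j-i}),\qquad\rho=e^{-\beta/(2N)} .
\end{equation*}
Since $\rho^N\ge1/2$,
\begin{gather}
m_j/2\le W_{j-1}\le C_2m_j/2, \label{eq:mW}\\
W_j\le\max\{\cV(p_j),\rho W_{j-1}\}. \label{eq:Wstep}
\end{gather}
Lemma~\ref{lem:zoh} and the Lipschitz bound on $\cV$ give
\begin{equation}\label{eq:Vstep}
\cV(p_j)\le(1-\beta)W_{j-1}+\tfrac{C_2}{2}|p_j-H(p_{j-1})| .
\end{equation}
Put $\zeta=2\epsilon+K\nu+\theta$ and $\Lambda=8C_2LK=\beta/(8h)$, so that $Q=e^{1+3\Lambda\DD}$. Call a step $j>N$ \emph{quiet} if $\delta m_j<2\zeta$, and \emph{active} otherwise.

\emph{An arbitrary step.} Let $\bar a=e^{K\DD}-1\ge K\DD$. Using \eqref{eq:resbound} with $\eta=\DD$ in \eqref{eq:orbit} gives
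\begin{equation*}
|p_j-H(p_{j-1})|\le4L\bar a\,m_j+(3+\bar a)\zeta .
\end{equation*}
Let $Z=\max\{W_{j-1},\zeta/\delta\}$. Then \eqref{eq:mW}, \eqref{eq:Vstep} and $C_2\delta\le1/4$ give
\begin{equation*}
\cV(p_j)\le2(1+8C_2L\bar a)Z\le2e^{\Lambda\DD}Z\le QZ,
\end{equation*}
where the second step is Bernoulli's inequality. By \eqref{eq:mW} and \eqref{eq:Wstep},
\begin{equation}\label{eq:crude}
W_j\le\begin{cases}QW_{j-1},&j\text{ active},\\ QC_2\zeta/\delta,&j\text{ quiet}.\end{cases}
\end{equation}

\emph{A run of active steps without jumps.} Let the $k$ steps $j_1,\dots,j_2$ be active, with no jump time in $(t_{j_1-1},t_{j_2}]$. Since $2KLh=\delta/8$, the bound \eqref{eq:resbound} with $\eta=2h$ gives $r_j(d)\le\delta m_j/8+\zeta\le\delta m_j$. So Lemma~\ref{lem:move} applies. In particular $r_j(d_j)\le\delta m_j+\theta$. As $\theta+3\epsilon\le2\zeta\le\delta m_j$, inequality \eqref{eq:orbit} becomes
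\begin{equation*}
|p_j-H(p_{j-1})|\le(2\delta+4La_j)\,m_j .
\end{equation*}
Insert this in \eqref{eq:Vstep}. Using \eqref{eq:mW}, $2C_2\delta=\beta/2$ and $\rho\ge1-\beta/2\ge1/2$, we obtain
\begin{align*}
\cV(p_j)&\le(1-\beta/2+4C_2La_j)\,W_{j-1}\\
&\le\rho\,(1+8C_2La_j)\,W_{j-1}\le\rho\,e^{\Lambda|d_j-d_{j-1}|}\,W_{j-1}.
\end{align*}
By \eqref{eq:Wstep}, $W_j$ obeys the same bound. Multiply over the run and apply \eqref{eq:move}. Since $2\Lambda h=\beta/4$,
\begin{equation}\label{eq:run}
W_{j_2}\le Q\,e^{-\beta k/(4N)}\,W_{j_1-1}.
\end{equation}

\emph{The whole trajectory.} Given $j\ge N$, let $i$ be the last quiet step not exceeding $j$, or $i=N$ if there is none. The steps $i+1,\dots,j$ are active. Let $l$ of them have a jump time in their sampling interval, so that $l\le J+(t_j-t_i)/T^*$. The remaining steps form at most $l+1$ runs. By \eqref{eq:crude} and \eqref{eq:run},
\begin{align*}
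W_j&\le Q^{2l+1}e^{-\beta(j-i-l)/(4N)}\,W_i\\
&\le Q^{3l+1}e^{-2\sigma(t_j-t_i)}\,W_i\le Q^{3J+1}e^{-\sigma(t_j-t_i)}\,W_i .
\end{align*}
Here we used $N\tau\le\Du+1$ and the definition of $T^*$. Hence
\begin{equation}\label{eq:Wfinal}
W_j\le Q^{3J+1}\max\big\{e^{-\sigma(t_j-t_N)}W_N,\ QC_2\zeta/\delta\big\}.
\end{equation}

\emph{Return to the plant state.} The input vanishes on $[0,t_N)$. Therefore $|X(t)|\le e^{Lt_N}(L\Gamma_0+t_N\nu)$ on $[0,t_N]$, and $W_N\le\frac{C_2}{2}(e^{L\Du}|Y_N|+\epsilon)$. For $j\ge N$ we have $|p_j|\le W_j$, $|U_j|\le LW_j$ and $\|\bU_j\|\le2LW_{j-1}$, where $W_{N-1}=0$. By \eqref{eq:back} and Gronwall's inequality,
\begin{align*}
|Y_j|&\le e^{L\Du}\big(W_j+\epsilon+\|\bU_j\|\big),\\
|X(t)|&\le2\big(|Y_j|+2\nu+L\|\bU_{j+1}\|\big),\quad t\in[t_j,t_{j+1}].
\end{align*}
With \eqref{eq:Wfinal}, these bounds give \eqref{eq:main}. We choose $M$ so that $|p_j|$, $|Y_j|$ and $|U_j|$ are also at most $M(\Gamma_0+\epsilon+\nu+\theta)$.

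It remains to remove the provisos. The bound on $p_j$ used $|p_i|\le R$ only for $i<j$. So \eqref{eq:region} gives $|p_j|\le R$ for all $j$ by induction. Then also $|Y_j|\le R$ and $\|\bU_j\|\le R$ for all $j\ge N$. The redefined values of $\hP$ are therefore never used, and the trajectory is that of the original controller.
\end{proof}

\section{Sharpness and an example}
We now show that $h$ has the right order, even against controllers that are told the delay up to the present time. In this section $w$ and $v_j$ vanish, and $U=0$ for $t<0$.

For a given $X(0)$, a \emph{causal controller} is a map $D\mapsto U$ such that delays which agree on $[0,s]$ produce inputs which agree on $[0,s]$. This includes every deterministic feedback that uses present and past values of the state, the actuator state and the delay. We claim no priority for the qualitative fact that delay variation can defeat feedback. The purpose of the next theorem is to match \eqref{eq:h}, using only slowly varying delays.

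\begin{theorem}\label{thm:limit}
Let $f$ be Lipschitz with $f(0,0)=0$, and differentiable at the origin with linearization $AX+BU$. Suppose that $(A,B)$ is stabilizable and that $A$ has an eigenvalue with positive real part. There are $C^*,D^*>0$, depending only on $(A,B)$, with the following property. Let $\Du\ge D^*$ and $\Delta=C^*/\|e^{A\Du}\|$. Let $\mathcal S$ be the set of delays with values in $[\Du-\Delta,\Du]$ and Lipschitz constant at most $\Delta$.

(a) Let $f$ be linear, and let $X(0)$ have a nonzero component in the unstable subspace. For every causal controller, some $D\in\mathcal S$ makes $X$ unbounded.

(b) In general, there is no constant $M$ for which causal control achieves $|X(t)|+|U(t)|\le M|X(0)|$ for all $t\ge0$, all $D\in\mathcal S$ and all sufficiently small $X(0)$.
\end{theorem}
\begin{proof}
The idea is that the state can stop growing only if the input changes, and any change of the input exposes the plant to the timing of its arrival. All constants below depend only on $(A,B)$, and all are independent of $C^*$. The threshold $D^*$ is chosen last.

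\emph{Preliminaries.} Let $\Pi$ be the spectral projection onto the unstable subspace of $A$. Among the eigenvalues with the largest real part $\alpha>0$, let $z$ have a Jordan block of the largest size $m$. Then $\|e^{At}\|$ is comparable to $(1+t)^{m-1}e^{\alpha t}$ for $t\ge0$. Take a chain of row vectors with $\psi_1A=z\psi_1$ and $\psi_iA=z\psi_i+\psi_{i-1}$ for $2\le i\le m$. Stabilizability gives $\psi_1B\ne0$. We have $\psi_m\Pi=\psi_m$ and
\begin{equation*}
\psi_me^{At}=e^{zt}\sum_{i=0}^{m-1}\frac{t^i}{i!}\,\psi_{m-i}.
\end{equation*}
Hence there is $c>0$ such that, for each $\gamma>0$ and all $t$ beyond a threshold depending on $\gamma$,
\begin{equation}\label{eq:amp}
|\psi_1\xi|\ge\gamma|\xi|\ \Longrightarrow\ |\Pi e^{At}\xi|\ge c\,\|e^{At}\|\,|\psi_1\xi| .
\end{equation}
Fix $\ell>0$ with $\operatorname{Re}e^{-zr}\ge1/2$ for $r\in[0,2\ell]$. On the range of $\Pi$, choose a norm $|\cdot|_*$ and a number $q>1$ such that $|e^{A\ell}y|_*\ge q^2|y|_*$.

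Consider the linear plant. Put $D_0=\Du-\Delta/2$, $k_0=\lfloor D_0/\ell\rfloor$, $u(t)=U(t-D_0)$, $x=\Pi X$ and
\begin{equation*}
y_k=x((k+1)\ell)-x(k\ell).
\end{equation*}
For large $\Du$ we have $\Delta\le1$ and $k_0\ge3$. Start with the delay $D\equiv D_0$ and the index $k=0$. Then $y_0=(e^{A\ell}-I)\Pi X(0)\ne0$.

\emph{One stage.} Suppose that the current delay lies in $\mathcal S$ and equals $D_0$ on $[s,\infty)$, where $s=k\ell$. For $r\in[0,2\ell]$, let $\tilde u(r)$ be $u(s+r)$ minus its mean over that interval. Put $\omega=\int_0^{2\ell}|\tilde u|$. Variation of constants gives
\begin{equation*}
y_{k+1}=e^{A\ell}y_k+\int_0^\ell e^{A(\ell-r)}\Pi B\,[\tilde u(\ell+r)-\tilde u(r)]\,dr .
\end{equation*}
So there is $c_1>0$ such that $\omega\le c_1|y_k|_*$ implies $|y_{k+1}|_*\ge q|y_k|_*$. In this \emph{first case} we keep the delay and pass to $k'=k+1$.

In the \emph{second case}, $\omega>c_1|y_k|_*$. Let $b(0)=0$, and let $b'$ be $\operatorname{sgn}\tilde u$ minus its mean. Then $b(2\ell)=0$, $|b'|\le2$ and $\int_0^{2\ell}b'\tilde u=\omega$. Put $\phi(r)=b(r)/\operatorname{Re}e^{-zr}$, so that $|\phi|,|\phi'|\le C_\phi$ for a constant $C_\phi$. Let $\mu=\Delta/(2C_\phi)$. For $a\in\{-\mu,0,\mu\}$, modify the delay on $[s,s+2\ell]$ by
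\begin{equation*}
D^a\big(s+r+a\phi(r)\big)=D_0+a\phi(r),\qquad r\in[0,2\ell].
\end{equation*}
Since $|a\phi|,|a\phi'|\le\Delta/2\le1/2$, this defines three delays in $\mathcal S$. They agree on $[0,s]$, so they produce the same $u$ up to time $s+D_0$. Under $D^a$, the plant receives the value $u(s+r)$ at time $s+r+a\phi(r)$.

For $t\in[s+2\ell,s+D_0]$, a change of variables shows that the states under $D^a$ and $D^0$ differ by $e^{A(t-s)}\xi_a$, where
\begin{equation*}
\xi_a=\int_0^{2\ell}\big[e^{-A(r+a\phi)}(1+a\phi')-e^{-Ar}\big]B\,\tilde u\,dr .
\end{equation*}
We could replace $u(s+r)$ by $\tilde u(r)$ because the bracket integrates to zero. The bracket equals $a(e^{-Ar}\phi)'+O(\mu^2)$, uniformly in $r$. Moreover,
\begin{equation*}
\psi_1(e^{-Ar}\phi)'B=\psi_1B\,(e^{-zr}\phi)',\qquad\operatorname{Re}(e^{-zr}\phi)=b .
\end{equation*}
For large $\Du$, the number $\mu$ is small. The difference $\xi$ of any two of the three vectors $\xi_a$ then satisfies
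\begin{equation*}
|\xi|\le C\mu\omega,\qquad|\psi_1\xi|\ge\tfrac12|\psi_1B|\,\mu\omega .
\end{equation*}

Put $k'=k+k_0-1$. Between any two of the three delays, the values of $x(k'\ell)$ differ by $\Pi e^{A(k_0-1)\ell}\xi$. The values of $y_{k'}$ differ by $e^{A\ell}-I$ times this vector, and $e^{A\ell}-I$ is invertible on the range of $\Pi$. Also $\Du-(k_0-1)\ell\le2\ell+1$. By \eqref{eq:amp}, there is $c_2>0$ such that both differences have $|\cdot|_*$-norm at least
\begin{equation*}
c_2\|e^{A\Du}\|\,\Delta\,\omega=c_2C^*\omega .
\end{equation*}
Choose $C^*=2q/(c_1c_2)$. Then both differences exceed $2q|y_k|_*$. So each of the inequalities
\begin{equation}\label{eq:both}
|y_{k'}|_*\ge q|y_k|_*,\qquad|x(k'\ell)|_*\ge q|y_k|_*
\end{equation}
fails for at most one of the three delays. Select a delay for which both hold. It equals $D_0$ on $[k'\ell,\infty)$, so the stage can be repeated from $k'$.

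\emph{Conclusion.} After $i$ stages we have a delay $D_i\in\mathcal S$ and an index $k\le ik_0$ with $|y_k|_*\ge q^i|y_0|_*$. Later stages do not change the delay on $[0,k\ell]$. So the $D_i$ converge to some $D_\infty\in\mathcal S$. If the second case occurs infinitely often, the second inequality in \eqref{eq:both} and causality show that $x$ is unbounded under $D_\infty$. Otherwise $D_\infty=D_i$ for large $i$, and the increments $y_k$ are unbounded. This proves (a).

For (b), suppose that the bound holds. Take $X(0)=\eta X^0$ with $|X^0|=1$, $\Pi X^0\ne0$ and $\eta>0$ small. Apply the resulting causal map $D\mapsto U$ to the linearized plant, with the same initial state, and call its state $X_{\rm lin}$. Fix $i$ large, independently of $\eta$. By the construction above, under $D_i$ there is a time $t\le(ik_0+1)\ell$ with $|X_{\rm lin}(t)|\ge(M+1)\eta$. Along the nonlinear solution, the state and the input are at most $M\eta$. So $f$ differs from its linearization by $o(\eta)$, uniformly. Variation of constants gives $|X(t)-X_{\rm lin}(t)|=o(\eta)$, which contradicts $|X(t)|\le M\eta$ for small $\eta$.
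\end{proof}

\begin{corollary}\label{cor:sharp}
Let $f=AX+BU$, $\Du$ and $\Delta$ be as in Theorem~\ref{thm:limit}, and let $\DD\ge\Delta$. Let $h_{\rm crit}$ be the supremum of the $h'$ for which causal control keeps $X$ bounded, for every initial state and every $D\in\mathcal D(h')$. Define $\mu_{\rm crit}$ in the same way for delays in $[\Dl,\Du]$ with Lipschitz constant $\mu'$. Then, for some $c>0$ depending only on $(A,B)$,
\begin{align*}
c\le\|e^{A\Du}\|\,h_{\rm crit}\le C^*,\qquad
\frac{c}{\Du+1}\le\|e^{A\Du}\|\,\mu_{\rm crit}\le C^* .
\end{align*}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:limit}(a), since $\mathcal S\subset\mathcal D(\Delta)$. For the lower bounds, apply Theorem~\ref{thm:main} with a linear stabilizing $\kappa$, a quadratic $V$, $R=\infty$ and the exact predictor. The growth rate of $\|e^{At}\|$ noted above gives $G\le C\|e^{A\Du}\|$, with $C$ depending only on $A$.
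\end{proof}

For these plants, the tolerable variation per window is thus determined up to a constant factor, uniformly in the width of the delay interval. The tolerable drift rate is determined up to a factor of order $\Du$, which fixes its exponential order.

Finally, consider the activator/repressor model simulated in \cite{bks},
\begin{align*}
\dot x_1&=-x_1+f_1(x_1,x_2)+U(t-D(t)),\\
\dot x_2&=-x_2/2+f_2(x_1),
\end{align*}
where $f_1=(K_1x_1^2+K_a)/(1+x_1^2+x_2^2)$ and $f_2=(K_2x_1^2+K_b)/(1+x_1^2)$. Both functions have bounded gradients. Let $x^*$ be an equilibrium, $X=x-x^*$ and $\kappa=f_1(x^*)-f_1(x)$. Let $L_2$ be the Lipschitz constant of $f_2$. By Young's inequality, $V=(1+2L_2^2)X_1^2+X_2^2$ satisfies $\dot V\le-V/2$ along the delay-free loop. So Assumptions~\ref{as:lip} and~\ref{as:lyap} hold for every $R$. Theorem~\ref{thm:main} applies without the sensor along the inlet pipe that \cite{bks} requires, and with a transport time in $\mathcal D(h,T^*,J)$. We report no simulations, and the proved constants are conservative for this model.

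\section{Conclusion}
For Lipschitz plants with an exponentially stabilizing nominal feedback, we showed that an approximate predictor suffices both to compensate and to adapt to an unknown delay that drifts over an arbitrary known interval, with small variation per window and rare jumps. The closed loop is exponentially input-to-state stable on the region set by the predictor's domain of accuracy, and its residual vanishes with the predictor error, the perturbations and the dead zone. For long delays, the permitted variation per window is optimal up to a constant factor on every stabilizable, exponentially unstable, single-input linear plant. Three questions remain open here: the factor $\Du$ in the critical drift rate, the best dwell time between jumps, and the smallest achievable gain $M$.

\begin{thebibliography}{99}
\bibitem{bks} L. Bhan, M. Krstic, and Y. Shi, ``Delay-adaptive control of nonlinear systems with approximate neural operator predictors,'' arXiv:2508.20367, 2025.
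\bibitem{bk} D. Bresch-Pietri and M. Krstic, ``Delay-adaptive control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 5, pp. 1203--1218, 2014.
\bibitem{bks2} L. Bhan, M. Krstic, and Y. Shi, ``Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors,'' arXiv:2509.26443, 2025.
\bibitem{zw} Z. Zhao and J. Wang, ``Safe delay-adaptive control of strict-feedback nonlinear systems with application in vehicle platooning,'' arXiv:2409.19202, 2024.
\bibitem{blk} N. Bekiaris-Liberis and M. Krstic, ``Robustness of nonlinear predictor feedback laws to time- and state-dependent delay perturbations,'' \emph{Automatica}, vol. 49, no. 6, pp. 1576--1590, 2013.
\bibitem{kk13} I. Karafyllis and M. Krstic, ``Delay-robustness of linear predictor feedback without restriction on delay rate,'' arXiv:1207.4552, 2012.
\bibitem{bmp} D. Bresch-Pietri, F. Mazenc, and N. Petit, ``Robust compensation of a chattering time-varying input delay with jumps,'' \emph{Automatica}, vol. 92, pp. 225--234, 2018.
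\bibitem{zz} B. Zhou and K. Zhang, ``Stabilization of linear systems with multiple unknown time-varying input delays by linear time-varying feedback,'' arXiv:2504.21493, 2025.
\bibitem{zfw} K.-K. Zhang, E. Fridman, and P. Wang, ``Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays,'' arXiv:2607.24595, 2026.
\bibitem{gm} D. L. Gaudette and D. E. Miller, \emph{Math. Control Signals Syst.}, 2016, doi:10.1007/s00498-016-0166-5.
\bibitem{mm} R. H. Middleton and D. E. Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 7, 2007.
\bibitem{xg} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 12, 2000.
\bibitem{kkbook} I. Karafyllis and M. Krstic, \emph{Predictor Feedback for Delay Systems: Implementations and Approximations}. Birkh\"auser, 2017.
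\bibitem{bqks} L. Bhan, P. Qin, M. Krstic, and Y. Shi, ``Neural operators for predictor feedback control of nonlinear delay systems,'' arXiv:2411.18964, 2024.
\bibitem{bqks2} L. Bhan, P. Quawas, M. Krstic, and Y. Shi, ``Sampling-horizon neural operator predictors for nonlinear control under delayed inputs,'' arXiv:2603.29119, 2026.
\bibitem{fb} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, 1986.
\bibitem{morse} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part 1: Exact matching,'' \emph{IEEE Trans. Autom. Control}, vol. 41, no. 10, 1996.
\bibitem{st} M. G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 6, 1997.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' arXiv:2103.11055, 2021.
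\bibitem{ygw} J. Yu, V. Gupta, and A. Wierman, ``Online stabilization of unknown linear time-varying systems,'' arXiv:2304.02878, 2023.
\bibitem{hm} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999.
\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis, ``Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators,'' \emph{Nature Machine Intelligence}, vol. 3, pp. 218--229, 2021.
\bibitem{llps} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol. 6, no. 6, pp. 861--867, 1993.
\bibitem{hnw} E. Hairer, S. P. N{\o}rsett, and G. Wanner, \emph{Solving Ordinary Differential Equations I}, 2nd ed. Springer, 1993.
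\end{thebibliography}

\end{document}
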